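\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\M}{\mathcal M}
\newcommand{\psd}{\mathcal P_{s,d}}
\newcommand{\pad}{\wh P_n^{\mathrm{ad}}}
\newcommand{\padd}{\wh P_{n,\delta}^{\mathrm{ad}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Asymptotically exact minimax quantiles for sparse distributions\\
in relative entropy, and the cost of missing classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
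Mourtada proved that a distribution on $d$ classes with effective support size $s$ can be estimated from $n$ observations with relative entropy of order $\{s\log(ed/s)+\log(d)\log(1/\delta)\}/n$, with probability $1-\delta$. We find the exact leading term when $1\ll s\ll\min(n,d)$ and $\log(1/\delta)\ll n$. Our main result is an explicit lower bound around every such distribution. It is matched by a non-asymptotic upper bound for Mourtada's adaptive estimator. Over $s$-sparse distributions, the complexity and deviation terms do not simply add up, and the minimax quantile has a phase transition. In the same regime, we determine the price of knowing neither $s$ nor $\delta$, and the exponent of the probability with which an estimator can beat a given fraction of the minimax rate. Finally, an example shows that the reduced sample size in Mourtada's bounds on the risk and on the missing mass cannot be replaced by $n$, and gives the optimal trade-off.
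\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem setting}

Let $X_1,\dots,X_n$ be independent draws from an unknown distribution $P=(p_1,\dots,p_d)$ on $[d]=\{1,\dots,d\}$. An estimator $\wh P_n=(\wh p_1,\dots,\wh p_d)$ is a distribution computed from this sample, and its error is $\kl(P,\wh P_n)=\sum_jp_j\log(p_j/\wh p_j)$. The best guarantee at confidence $1-\delta$ over a set $\mathcal F$ of distributions is the \emph{minimax quantile}
\[
 \M_\delta(\mathcal F)=\inf\Big\{r\geq0:\text{ some }\wh P_n\text{ satisfies }
 \sup_{P\in\mathcal F}\P_P\big(\kl(P,\wh P_n)>r\big)\leq\delta\Big\}.
\]
Throughout, we write $L=\log(1/\delta)$ and $\lambda_j=np_j$.

\paragraph{Sparsity.}
We are interested in distributions that use a small part of the alphabet. Let $\psd$ be the set of distributions with at most $s$ nonzero probabilities. Mourtada~\cite{M} also works with the effective support size and the effective missing support size,
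\[
 s_n=s_n(P)=\sum_{j}\min(\lambda_j,1),\qquad
 s_n^\circ=s_n^\circ(P)=\sum_j\min(\lambda_j,e^{1-\lambda_j}).
\]

\paragraph{Adaptive smoothing.}
Let $N_j$ be the count of class $j$, let $D_n$ be the number of observed classes, and let $M_n=\sum_jp_j\ind(N_j=0)$ be the missing mass. The add-$\tau$ estimator is $\wh p_j=(N_j+\tau)/(n+\tau d)$. Two choices are studied in~\cite{M}. The estimator $\pad$ uses $\tau=D_n/d$; this is Witten--Bell smoothing~\cite{WB} towards the uniform distribution. Its confidence-dependent version $\padd$ uses $\tau=\max(D_n,L)/d$.

\paragraph{Main questions.}
The guarantees of~\cite{M} for these estimators have the optimal order over $\psd$. We ask how much room they leave.
\begin{enumerate}
\item What is the leading term of the best guarantee, over $\psd$ and around a given distribution? Can another estimator improve on $\padd$ by a constant factor?
\item With what probability can an estimator do better than the minimax rate?
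\item The distribution-dependent bounds of~\cite{M} evaluate $s^\circ$ at sample size $n/112$. Is such a reduction necessary?
\end{enumerate}

\subsection{Existing guarantees}

\paragraph{Upper bounds.}
For $n\geq12$, $d\geq3$ and $e^{-n/6}<\delta<e^{-2}$, Theorems~5 and~6 of~\cite{M} give
\begin{align}
 n\kl(P,\padd)&\leq121000\,\big\{s_n+s^\circ_{n/112}\log(ed/s_n)+L\log d\big\},\label{eq:oldkl}\\
 nM_n&\leq336\,s^\circ_{n/112}+2500e\,L,\label{eq:oldmm}
\end{align}
with probability at least $1-14\delta$ and $1-8\delta$ respectively. A bound of order $s_n\log(ed/s_n)/n$ in expectation had been proved earlier for absolute discounting~\cite{FOOP}.

\paragraph{Lower bounds.}
For $n,d\geq110$, $2\leq s\leq\min(n,d/55)$ and $e^{-n}<\delta<e^{-2}$, every estimator has error at least $\{s\log(ed/s)+L\log d\}/(320n)$ with probability at least $\delta$ under some $P\in\psd$~\cite[Corollary~1]{M}. By~\cite[Proposition~1]{M}, there is also $P\in\psd$ with
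\begin{equation}\label{eq:oldluck}
 \P_P\Big(n\kl(P,\wh P_n)<\frac{s\log(ed/s)}{300}\Big)\leq3e^{-s/35}.
\end{equation}

\subsection{Paper outline}

Section~\ref{sec:local} introduces a functional $V(P)$. It bounds the error of $\padd$ with leading constant $1+\eps$ (Theorem~\ref{thm:upper}), and asymptotically no estimator does better around $P$ (Theorem~\ref{thm:lower}). Section~\ref{sec:minimax} gives the minimax quantiles under sparsity (Theorem~\ref{thm:sparse}), the price of adaptation (Theorem~\ref{thm:adapt}) and the optimal form of~\eqref{eq:oldluck} (Theorem~\ref{thm:luck}). Section~\ref{sec:size} answers the third question (Theorem~\ref{thm:size}). The remaining sections contain the proofs.

Theorems~\ref{thm:upper} and~\ref{thm:size} are non-asymptotic. The others are limit statements, and do not cover the cases where $s$ is comparable to $d$ or $n$, or where $L$ is comparable to $n$.

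\subsection{Related work}

\paragraph{High-probability guarantees.}
The deviation term $L\log(d)/n$ was also found by van der Hoeven, Olkhovskaia and van Erven~\cite{HOE}. Compton et al.~\cite{CLMQZ} extended the rates for the full simplex to mixtures of arbitrary densities, and Blunda et al.~\cite{BFSD} proved a version of~\eqref{eq:oldkl} for discrete diffusion models. These results hold up to constant factors. General methods for bounding minimax quantiles are developed in~\cite{MVS}, and methods for lower bounds that hold with probability near one in~\cite{VJ}.

\paragraph{Exact constants under sparsity.}
Exact minimax \emph{expected} risks are known for sparse Gaussian estimation~\cite{DJHS} and prediction~\cite{MJ}. The closest result is that of Yano, Kaneko and Komaki~\cite{YKK} on the prediction of sparse Poisson vectors. The constant $1/e$ that we obtain at fixed confidence is the multinomial counterpart of theirs; what we add is the dependence on the confidence level, in both tails. The block prior in Section~\ref{sec:proofluck} comes from this literature.

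\paragraph{Distribution-dependent results.}
Comparison with estimators that know $P$ up to relabeling is due to Orlitsky and Suresh~\cite{OS}. For instance-dependent rates in expectation, see~\cite{YFT,Sh}. Exponential moments of the missing mass were controlled through negative association in~\cite{MO,BBO}, and we use the same device.

\subsection{Notation}

We assume that $n,d\geq2$ and $\delta\in(0,1/2]$. The point mass at $j$ is $e_j$, and $\log_+x=\max(\log x,0)$. We set $D(x,y)=x\log(x/y)-x+y\geq0$, so that $n\kl(P,\wh P_n)=\sum_jD(\lambda_j,n\wh p_j)$. For $1\leq s\leq d$, let
\[
 \Lambda=\log(d/s),\qquad B=s\Lambda+L\log d .
\]
Limits are taken along any sequence of parameters $(n,d,s,\delta)$ such that
\begin{equation}\label{eq:regime}
 s\to\infty,\qquad d/s\to\infty,\qquad n/(s+L)\to\infty .
\end{equation}
No relation between $n$ and $d$, or between $L$ and $s$, is imposed. Under~\eqref{eq:regime} one has $s+L+\Lambda=o(B)$. Finally, for $\lambda\geq0$, $x\in\mathbb R$ and $\theta<1$, $\theta\neq0$, define
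\begin{equation}\label{eq:psi}
 \varphi(\lambda,x)=\log\big(1+e^{-\lambda}(e^x-1)\big),\qquad
 \psi(\theta)=\log\big(1+\theta(1-\theta)^{1/\theta-1}\big).
\end{equation}
Thus $\varphi(\lambda,\cdot)$ is the log-moment generating function of a Bernoulli variable with mean $e^{-\lambda}$.

\section{The optimal guarantee around a given distribution}\label{sec:local}

\subsection{The cost of missing classes}

\begin{definition}\label{def:V}
Given $P$ and $s\in[s_n(P),d]$, let
\[
 c_j=\lambda_j\log_+\frac{\min(\lambda_j,1)\,d}{s},\qquad
 K(t)=\sum_{j=1}^d\varphi(\lambda_j,tc_j),\qquad
 V(P)=\min_{0<t\leq1/\log d}\frac{L+K(t)}{t}.
\]
\end{definition}

Here $c_j$ is roughly what $n\kl$ loses when a rare class $j$ is missed, which happens with probability about $e^{-\lambda_j}$. Without the constraint on $t$, $V(P)$ would be the Chernoff bound on the sum of these losses. The constraint accounts for a second source of error: one class of mass $x/n$, with $x$ large, is missed with probability about $e^{-x}$ and then costs up to about $x\log d$. By Jensen's inequality and Lemma~\ref{lem:phi},
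\begin{equation}\label{eq:Vrange}
 L\log d+\sum_jc_je^{-\lambda_j}\leq V(P)\leq B .
\end{equation}

\subsection{Upper bound for adaptive smoothing}

\begin{theorem}\label{thm:upper}
For every $\eps>0$ there is a constant $C_\eps$ with the following property. For all $n,d\geq2$, $\delta\in(0,1/2]$, all $P$ and all $s\in[s_n(P),d]$, with probability at least $1-\delta$,
\[
 n\kl(P,\padd)\leq(1+\eps)V(P)+C_\eps(s+L).
\]
\end{theorem}

The estimator depends on neither $s$ nor $\eps$. The remainder contains no logarithm of $d$, and is $o(B)$ under~\eqref{eq:regime}. The proof, in Section~\ref{sec:proofupper}, starts from a risk decomposition in the style of~\cite[Lemma~3]{M}. It then uses the Hellinger error to cap the loss of each underestimated class. Once capped, these losses can be handled by exponential moments, which preserves the leading constant.

\subsection{Lower bound for arbitrary estimators}

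Let $\mathcal N(P)$ be the set of all relabelings of the distributions
\[
 (1-\rho)P+\rho e_i,\qquad 0\leq\rho\leq L/n,\quad i\in[d].
\]
An estimator designed for $\mathcal N(P)$ knows all the probabilities, up to their labels and to one perturbation of vanishing mass.

\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:regime}. For every sequence of distributions $P$ with $s_n(P)\leq s-1$,
\[
 n\M_\delta(\mathcal N(P))=V(P)+o(B),
\]
and $\padd$ attains this value.
\end{theorem}

Hence this knowledge does not improve the leading term. By~\eqref{eq:Vrange}, the remainder is $o(V(P))$ whenever a number of order $s$ of classes have probability of order $1/n$. This covers power laws $p_j\propto j^{-\alpha}$ with $\alpha>1$ and $d\gg n^{1/\alpha}$, taking $s=s_n+1$. The remainder is also $o(V(P))$ for every $P$ when $s\Lambda=O(L\log d)$.

The two lower bounds of~\cite{M} hide many small classes and one large class, respectively. The proof of Theorem~\ref{thm:lower} hides both at once, and divides the probability budget $L$ optimally between them.

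\section{Minimax quantiles under sparsity}\label{sec:minimax}

\subsection{Exact and effective sparsity}

\begin{theorem}\label{thm:sparse}
Assume~\eqref{eq:regime}, with $s$ an integer. Then
\begin{align}
 n\M_\delta(\psd)&\sim V^*:=\log\Big(\frac ds\Big)\min_{0<\theta\leq\log(d/s)/\log d}\frac{L+s\,\psi(\theta)}{\theta},\label{eq:sparse}\\
 n\M_\delta\big(\{P:s_n(P)\leq s\}\big)&\sim s\log(d/s)+L\log d.\label{eq:effective}
\end{align}
The estimator $\padd$ attains both.
\end{theorem}

Under effective sparsity, the two terms add up and both have constant one. Under exact sparsity, $V^*\sim s\Lambda/e$ when $L\log d=o(s\Lambda)$, because $\psi(\theta)\sim\theta/e$ at $0$. At the other extreme, $V^*\sim L\log d$ when $s\Lambda=o(L\log d)$. In between, $V^*$ can exceed the sum of these two expressions by a constant factor.

The minimum in~\eqref{eq:sparse} has two phases. Let $\theta_0=\Lambda/\log d$ and $\ell_c=\theta_0\psi'(\theta_0)-\psi(\theta_0)$.
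\begin{itemize}
\item If $L<\ell_cs$, the constraint is inactive and $V^*/(s\Lambda)$ depends only on $L/s$. The lower bound comes from missing unusually many small classes.
\item If $L\geq\ell_cs$, then $V^*=\{L+s\psi(\theta_0)\}\log d$. The small classes use up $\ell_cs$ of the budget, and all the rest goes to a single missing class.
\end{itemize}
For example, if $s=\sqrt d$ then $\ell_c=\frac25\log2-\log\frac54\approx0.054$. Above this threshold, $V^*=(L+s\log\frac54)\log d$. The additive formula would have $1/(2e)\approx0.184$ in place of $\log\frac54\approx0.223$.

\subsection{Adapting to both the sparsity and the confidence level}

An estimator that knows neither $s$ nor $\delta$ should at least be accurate on point masses. We only ask that
\begin{equation}\label{eq:point}
 n\kl(e_1,\wh P_n)\leq d^{o(1)}\qquad\text{when }X_1=\dots=X_n=1 .
\end{equation}
This holds for $\pad$, and for any estimator that has the optimal order $\log(d)/n$ over $\mathcal P_{2,d}$ at confidence $1/2$.

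\begin{theorem}\label{thm:adapt}
Assume~\eqref{eq:regime}, with $s$ an integer. Among sequences of estimators satisfying~\eqref{eq:point}, the best bound on $n\kl(P,\wh P_n)$ that holds with probability $1-\delta$ for all $P\in\psd$ is
\[
 (1+o(1))\max\big\{V^*,\,L\log(dL)\big\}.
\]
It is attained by $\pad$.
\end{theorem}

By Theorem~\ref{thm:sparse}, knowing $\delta$ suffices to reach $V^*$. When $L=O(s)$, knowing $s$ also suffices, since the proof of Theorem~\ref{thm:upper} then applies to $\tau=s/d$. Knowing neither can be costly: for $s=\sqrt d$ and $L=\ell s$, the loss is a factor larger than one exactly when $\ell>2\log\frac54$.

\subsection{Lower bounds that hold with high probability}

For $a>0$, let $I(a)=\sup_{\theta<0}\{\theta a-\psi(\theta)\}$. This function is finite and continuous, and it is positive exactly when $a<1/e$ (Lemma~\ref{lem:phi}).

\begin{theorem}\label{thm:luck}
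Fix $a>0$, and let the integer $s$ and the ratios $d/s$ and $n/s$ tend to infinity. Then
\[
 \sup_{\wh P_n}\ \inf_{P\in\psd}\P_P\Big(\kl(P,\wh P_n)\leq\frac{a\,s\log(d/s)}n\Big)=\exp\big\{-s\,I(a)+o(s)\big\}.
\]
\end{theorem}

This is the exact trade-off between the two constants in~\eqref{eq:oldluck}, in this regime. The constant $1/300$ can be raised to anything below $1/e$ while keeping an exponentially small probability. At $a=1/300$, the exponent $1/35$ can be raised to $I(1/300)\approx2.8$ and no further. In particular, for no fixed $a$ and $c>0$ is the probability as small as $e^{-cs\log(d/s)}$, although the number of possible supports is $e^{(1+o(1))s\log(d/s)}$.

\section{The reduction of the sample size}\label{sec:size}

For $\gamma\in[0,1)$, let $\mu_\gamma=\sum_j\lambda_je^{-(1-\gamma)\lambda_j}$. This is $n$ times the expected missing mass of a Poisson sample of mean size $(1-\gamma)n$.

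\begin{theorem}\label{thm:size}
Let $\gamma\in(0,1)$.
\begin{enumerate}
\item For all $n,d,\delta,P$ and $\eps>0$, each of the following holds with probability at least $1-\delta$:
\[
 nM_n\leq\mu_\gamma+\frac L\gamma,\qquad
 n\kl(P,\padd)\leq(1+\eps)\Big\{\mu_\gamma\log\frac d{s_n}+\frac{L\log d}\gamma\Big\}+C_\eps(s_n+L).
\]
\item For all $0<b<1/\gamma$ and $C\geq1$, there are $n$, $d$, $\delta\in(e^{-n/6},e^{-2})$ and $P$ such that
\[
 \P_P(nM_n>C\mu_\gamma+bL)>C\delta,
\]
and such that every estimator satisfies, for some relabeling $P'$ of $P$,
\[
 \P_{P'}\Big(n\kl(P',\wh P_n)>C(s_n+L+\mu_\gamma\log d)+bL\log d\Big)>C\delta .
\]
\end{enumerate}
\end{theorem}

So any fixed fraction $\gamma$ of the sample is enough. The coefficient of the deviation term is then $1/\gamma$, and enlarging the other constants does not lower it. Since $s_n^\circ\leq e\mu_\gamma$ and $n\E[M_n]\leq\mu_\gamma$ for every $\gamma$, both~\eqref{eq:oldkl} and~\eqref{eq:oldmm} become false if $s^\circ_{n/112}$ is replaced by $s_n^\circ$ or by $n\E[M_n]$. This remains so for any constants and any estimator.

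\section{Proofs of upper bounds}\label{sec:proofupper}

Fix $\eps\in(0,1/2)$. Choose $\alpha\in(0,1/4]$ so small that $h=1-\alpha+\alpha\log\alpha$ satisfies $h\geq1-\eps/2$; note that $h<1$. The binomial Chernoff bound gives
\begin{equation}\label{eq:chernoff}
 \P(N_j\leq\alpha\lambda_j)\leq e^{-h\lambda_j}.
\end{equation}
In this section, $C$ denotes constants that depend only on $\eps$.

\subsection{Risk decomposition}

Define $H=\sum_j(\sqrt{N_j}-\sqrt{\lambda_j})^2$, $U=\sum_j\lambda_j\ind(N_j\leq\alpha\lambda_j)$ and $G=\sum_jg_j(N_j)$, where
\[
 g_j(N)=\min\big\{c_j\ind(N=0)+\lambda_j\log_+\lambda_j,\ \lambda_j\log d\big\}\,\ind(N\leq\alpha\lambda_j).
\]

\begin{lemma}\label{lem:decomp}
For any $\tau>0$, possibly data-dependent, the add-$\tau$ estimator satisfies
\[
 n\kl(P,\wh P_n)\leq\tau d+\frac{3H}\alpha+\min\Big\{G+\frac{4H(s+4H)}{\tau d},\ U\log_+\frac{4H}\tau\Big\}.
\]
\end{lemma}

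\begin{proof}
We have $\sum_jD(\lambda_j,N_j+\tau)=n\kl(P,\wh P_n)+D(n,n+\tau d)\geq n\kl(P,\wh P_n)$. If $N_j>\alpha\lambda_j$, then
\[
 D(\lambda_j,N_j+\tau)\leq\tau+D(\lambda_j,N_j)\leq\tau+\frac{(\lambda_j-N_j)^2}{N_j}
 \leq\tau+\frac3\alpha\big(\sqrt{N_j}-\sqrt{\lambda_j}\big)^2 .
\]
If $N_j\leq\alpha\lambda_j$, then $D(\lambda_j,N_j+\tau)\leq\tau+\lambda_jr_j$, where $r_j=\log_+(\lambda_j/\max(N_j,\tau))$. Such a class has $\lambda_j\leq4(\sqrt{N_j}-\sqrt{\lambda_j})^2$, so that $\lambda_j\leq U\leq4H$. Hence $r_j\leq\log_+(4H/\tau)$, which gives the second bound.

For the first, let $R=\log_+((s+4H)/(\tau d))$. We have just shown that $r_j\leq\log d+R$. If $N_j\geq1$, also $r_j\leq\log_+\lambda_j$. If $N_j=0$, the factorization
\[
 \frac{\lambda_j}\tau=\max(\lambda_j,1)\cdot\frac{\min(\lambda_j,1)d}s\cdot\frac s{\tau d}
\]
gives $\lambda_jr_j\leq\lambda_j\log_+\lambda_j+c_j+\lambda_jR$. In all cases $\lambda_jr_j\leq g_j(N_j)+\lambda_jR$. We sum over these classes and use $UR\leq4H(s+4H)/(\tau d)$.
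\end{proof}

\subsection{Control of underestimated classes}

\begin{lemma}\label{lem:G}
Each of the following holds with probability at least $1-e^{-(1+\eps)L}$:
\[
 G\leq\frac{1+\eps}{1-\eps}V(P)+Cs,\qquad\qquad hU\leq(1+\eps)L+\beta D_n,
\]
where $\beta>0$ is defined by $2e^{-\beta}=1-e^{-(1-h)}$.
\end{lemma}

\begin{proof}
Let $t$ attain the minimum in $V(P)$, and let $u=(1-\eps)t$. Since $c_j\leq\lambda_j\log d$, we have
\[
 0\leq g_j(N)-c_j\ind(N=0)\leq\lambda_j\log_+(\lambda_j)\ind(N\leq\alpha\lambda_j),\qquad ug_j(N)\leq(1-\eps)\lambda_j .
\]
We use $e^y\leq e^z+(y-z)e^y$, the bound $\P(N_j=0)\leq e^{-\lambda_j}$ and~\eqref{eq:chernoff} to get
\[
 \E e^{ug_j(N_j)}\leq1+e^{-\lambda_j}(e^{uc_j}-1)+u\lambda_j\log_+(\lambda_j)e^{-\eps\lambda_j/2}.
\]
The last term is at most $Cu\ind(\lambda_j>1)$. Each $g_j$ is non-increasing, so Lemma~\ref{lem:known}(iii) gives $\log\E e^{uG}\leq K(u)+Cus\leq K(t)+Cus$. Markov's inequality yields the first claim.

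The function $f_j(N)=h\lambda_j\ind(N\leq\alpha\lambda_j)-\beta\ind(N\geq1)$ is also non-increasing. The event $1\leq N_j\leq\alpha\lambda_j$ requires $\lambda_j\geq1$. Hence, by~\eqref{eq:chernoff} and then by convexity,
\[
 \E e^{f_j(N_j)}\leq e^{-(1-h)\lambda_j}+2e^{-\beta}\min(\lambda_j,1)\leq1 .
\]
Thus $\E e^{hU-\beta D_n}\leq1$, and the second claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Apply Lemma~\ref{lem:known}(i)--(ii) with $x=L+\log(4/(1-2^{-\eps}))\leq CL$, using the lower bound on $D_n$ only if $s_n\geq21x$. Outside an event of probability $4e^{-x}=(1-2^{-\eps})\delta$,
\begin{equation}\label{eq:good}
 H\leq C(s_n+L),\qquad (s_n+L)/C\leq\max(D_n,L)\leq C(s_n+L).
\end{equation}
As $\tau d=\max(D_n,L)$, Lemma~\ref{lem:decomp} then gives $n\kl(P,\padd)\leq G+C(s+L)$. The bound on $G$ in Lemma~\ref{lem:G} fails with probability at most $e^{-(1+\eps)L}\leq2^{-\eps}\delta$. A union bound and a change of $\eps$ finish the proof. \qed

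\subsection{Proof of the upper bound in Theorem~\ref{thm:adapt}}

Now $\tau d=D_n\geq1$. For $P\in\psd$, Lemma~\ref{lem:phi} and $c_j\leq\lambda_j\Lambda$ give $K(t)\leq s\psi(t\Lambda)$. Hence
\begin{equation}\label{eq:VV}
 V(P)\leq V^*,\qquad\text{and also}\quad V^*\geq L\log d+s\Lambda/e\geq B/e .
\end{equation}
Let $\eta=\eps/\max(\beta,2)$, and work on the event~\eqref{eq:good}.

If $D_n\geq\eta L$, then $\tau d\geq\eta\max(D_n,L)$. The previous proof applies, and gives the bound $\frac{1+\eps}{1-\eps}V^*+C(s+L)$.

If $D_n<\eta L$, then~\eqref{eq:good} gives $H\leq CL$. The second claim of Lemma~\ref{lem:G} gives $U\leq\frac{1+2\eps}{1-\eps}L$. By Lemma~\ref{lem:decomp},
\[
 n\kl(P,\pad)\leq CL+\frac{1+2\eps}{1-\eps}L\log(CdL).
\]
This second case can only occur if $L>1/\eta$. Then $2e^{-(1+\eps)L}\leq2e^{-2}\delta\leq2^{-\eps}\delta$, so the total failure probability is still at most $\delta$. Since $\eps$ is arbitrary, the claim follows. \qed

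\section{Proofs of lower bounds}

\subsection{Hiding the labels}

\begin{lemma}\label{lem:hide}
Let $S\subset[d]$, $m>0$ and $\zeta\in(0,1)$, with $\sum_{j\in S}\lambda_j\leq m$. Let $\pi$ be a uniform permutation of $S$ that fixes the other classes, independent of the sample from $P$. Apply any estimator to $\pi(X_1),\dots,\pi(X_n)$, which given $\pi$ is a sample from the relabeled distribution $\pi P$. Let $T=\{j\in S:N_j=0\}$. Conditionally on any $X_1,\dots,X_n$ with $|T|\geq d/2$, with probability at least $1-\zeta$,
\[
 n\kl(\pi P,\wh P_n)\geq\sum_{j\in T}\lambda_j\log_+\Big(\frac{\zeta d\lambda_j}{2m}\Big)-m .
\]
\end{lemma}

\begin{proof}
Condition also on the values of $\pi$ outside $T$. This fixes $y=n\wh P_n$ and $Y=\sum_{j\in T}y_{\pi(j)}$, and $\pi$ maps $T$ uniformly onto a fixed set. For $u>0$, the inequality $D(\lambda,uz)\geq0$ reads $D(\lambda,z)\geq\lambda\log u-(u-1)z$. We take $u=\frac12+v_j$ with $v_j=\zeta d\lambda_j/(4m)$, and obtain
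\[
 n\kl(\pi P,\wh P_n)\geq\sum_{j\in T}D(\lambda_j,y_{\pi(j)})
 \geq\sum_{j\in T}\lambda_j\log\big(\tfrac12+v_j\big)+\frac Y2-\sum_{j\in T}v_jy_{\pi(j)} .
\]
The last sum has mean $Y\sum_{j\in T}v_j/|T|\leq\zeta Y/2$, so it exceeds $Y/2$ with probability at most $\zeta$. Finally, $\log(\frac12+v)\geq\log_+(2v)-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $\eps\in(0,1/2)$, and let $A$, $K_S$ and $V_S$ be as in Lemma~\ref{lem:trunc}. Implicit constants may depend on $\eps$. Let $i$ be a least likely class of $P$; then $\lambda_i\leq s/d\to0$. Set $S=\{j\neq i:\lambda_j\leq A\}$. We have $|S|\geq d-s$ and $\lambda_i+\sum_{j\in S}\lambda_j\leq As$.

\paragraph{Dividing the budget.}
Define $\eta\in(0,1)$ by $e^{-\eta A}=1-\eps$. Extend the sample from $P$ to an infinite sequence. Let $\wt N_j$ be the counts among its first $N$ terms, where $N$ is an independent Poisson variable of mean $(1+\eta)n$. These counts are independent and Poisson. Let $\wt K$ be the log-moment generating function of
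\[
 \wt W=\sum_{j\in S}c_j\ind(\wt N_j=0).
\]
By Lemma~\ref{lem:phi}(iii), $\wt K(t)\geq(1-\eps)K_S(t)$ for $t\geq0$.

The function $J(t)=t\wt K'(t)-\wt K(t)$ is continuous and non-decreasing on $[0,\infty)$, with $J(0)=0$. Let $t$ be the largest point of $(0,1/\log d]$ with $J(t)\leq(1-\eps)L$, and put $x=(1-\eps)L-J(t)$. Either $x=0$ or $t=1/\log d$. Therefore, by Lemma~\ref{lem:trunc},
\begin{equation}\label{eq:split}
 \wt K'(t)+x\log d=\frac{(1-\eps)L+\wt K(t)}t\geq(1-\eps)V_S\geq V(P)-3\eps B-\Lambda .
\end{equation}

\paragraph{Missing many small classes.}
Let $E$ be the set of count vectors $(k_j)$ such that
\[
 \sum_{j\in S}c_j\ind(k_j=0)\geq\wt K'(t)-\eps B,\qquad k_i=0,\qquad|\{j\in S:k_j=0\}|\geq d/2 .
\]
Let $\Q$ be the law of $(\wt N_j)$ tilted by $e^{t\wt W}$. Its relative entropy with respect to the original law is $J(t)$. Under $\Q$ the counts remain independent, and each is at least as likely to vanish as before.

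Under $\Q$, the variable $\wt W$ has mean $\wt K'(t)$ and variance at most $\sum_{j\in S}c_j^2\leq A^2s\Lambda^2=o(B^2)$. The expected number of nonzero counts is at most $2s=o(d)$, and $\Q(\wt N_i\neq0)\leq2s/d$. Hence $\Q(E)\to1$. By Lemma~\ref{lem:known}(iv), $(\wt N_j)\in E$ with probability at least $e^{-J(t)-o(L)}$.

If $N\geq n$ then $N_j\leq\wt N_j$ for all $j$, and $E$ is stable under decreasing the counts. Moreover $\P(N<n)\leq e^{-cn}$ for some $c=c(\eps)>0$, and $n/L\to\infty$. Thus
\[
 \P_P\big((N_j)\in E\big)\geq e^{-J(t)-o(L)} .
\]

\paragraph{Missing one large class.}
Let $\rho=1-e^{-x/n}\leq L/n$, let $P'=(1-\rho)P+\rho e_i$, and write $\lambda_j'=np_j'$. Then $n\rho=(1-o(1))x$. Since $P'^{\otimes n}\geq e^{-x}P^{\otimes n}$, eventually
\[
 \P_{P'}\big((N_j)\in E\big)\geq e^{-(1-\eps)L-o(L)}\geq2^{\eps/2}\delta .
\]
Fix $\zeta\in(0,1)$ with $(1-\zeta)2^{\eps/2}>1$. We apply Lemma~\ref{lem:hide} to $P'$ and $S\cup\{i\}$, with $m=As+L$. For $j\in S$ we have $\lambda'_j=(1-\rho)\lambda_j\geq\lambda_j/2$. Using $\log z\leq z$, the terms in the lemma satisfy
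\[
 \lambda_j'\log_+\frac{\zeta d\lambda_j'}{2m}\geq(1-\rho)c_j-\frac{4m\lambda_j}{\zeta s}\quad(j\in S),\qquad
 \lambda_i'\log_+\frac{\zeta d\lambda_i'}{2m}\geq n\rho\log d-\frac{2m}\zeta .
\]
The subtracted terms sum to $O(m)=o(B)$. Hence, with probability greater than $\delta$ over the sample and $\pi$,
\[
 n\kl(\pi P',\wh P_n)\geq(1-o(1))\Big\{\sum_{j\in S}c_j\ind(N_j=0)+x\log d\Big\}-o(B)\geq V(P)-4\eps B-o(B),
\]
where we used~\eqref{eq:split}. The same holds for some fixed $\pi$, and $\pi P'\in\mathcal N(P)$. As $\eps$ is arbitrary, the lower bound is proved.

\paragraph{Attainment.}
Let $P'=(1-\rho)P+\rho e_i$, now with any $i$ and any $\rho\leq L/n$. Then $s_n(P')\leq s$. On $S=\{j\neq i:\lambda_j'\leq A\}$ we have $\lambda_j-\lambda'_j\leq2\rho A$, and the costs $c_j'$ of $P'$ are at most those of $P$. Lemmas~\ref{lem:phi}(iii) and~\ref{lem:trunc} give $V(P')\leq e^{2\rho A}V(P)+2\eps B+\Lambda$. So $V\leq V(P)+o(B)$ uniformly on $\mathcal N(P)$, and Theorem~\ref{thm:upper} applies. \qed

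\subsection{Proof of Theorem~\ref{thm:sparse}}

The upper bounds follow from Theorem~\ref{thm:upper}, together with~\eqref{eq:VV} and~\eqref{eq:Vrange}.

For the lower bound in~\eqref{eq:sparse}, let $\theta_*\in(0,1)$ attain the minimum. Put $\lambda=-\log(1-\theta_*)/\theta_*\geq1$ and $f(\theta)=\varphi(\lambda,\theta\lambda)$. By Lemma~\ref{lem:phi}, $f\leq\psi$ on $(0,1)$ with equality at $\theta_*$, so that $f'(\theta_*)=\psi'(\theta_*)$. The optimality of $\theta_*$ therefore gives
\begin{equation}\label{eq:foc}
 s\{\theta_*f'(\theta_*)-f(\theta_*)\}\leq L,\qquad\text{with equality if }\theta_*<\Lambda/\log d .
\end{equation}
As $f$ is convex, $\theta f'(\theta)-f(\theta)$ is non-decreasing. So $\theta_*$ also minimizes $(L+sf(\theta))/\theta$ on $(0,\Lambda/\log d]$.

Next, $(1-\theta_*)\lambda\leq1$ and $f(\theta_*)\leq\log2$, so that $f'(\theta_*)=\lambda e^{-(1-\theta_*)\lambda-f(\theta_*)}\geq\lambda/(2e)$. With~\eqref{eq:foc}, this gives $\lambda\leq1+2e(L/s+1)$, and hence $s\lambda=o(n)$. We may thus let $P$ give mass $\lambda/n$ to each of $s-2$ classes, and the remaining mass to one more class. Then $\mathcal N(P)\subset\psd$. The $s-2$ classes have $c_j=\lambda\Lambda$, so that $V(P)\geq(1-2/s)V^*$. Theorem~\ref{thm:lower} concludes.

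For~\eqref{eq:effective}, fix $\lambda\in(0,1)$. Let $P$ give mass $\lambda/n$ to each of $\lfloor(s-2)/\lambda\rfloor$ classes, and the rest to one more class. Then $s_n(P)\leq s-1$, and $s_n\leq s$ on $\mathcal N(P)$. By~\eqref{eq:Vrange},
\[
 V(P)\geq L\log d+(s-3)e^{-\lambda}(\Lambda+\log\lambda).
\]
We apply Theorem~\ref{thm:lower}, and then let $\lambda\to0$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:adapt}}

The term $V^*$ comes from Theorem~\ref{thm:sparse}. For the other term we follow the two-point argument of~\cite[Theorem~2]{M}. Let $q$ be the output of the estimator on the sample $(1,\dots,1)$. By~\eqref{eq:point}, $n(1-q_1)\leq d^{o(1)}$, so some $j\neq1$ has $nq_j\leq d^{-1+o(1)}$. Let $P=(1-\rho)e_1+\rho e_j$, with $(1-\rho)^n=\delta^{1-\eps}$. Then $n\rho\sim(1-\eps)L$. With probability $\delta^{1-\eps}>\delta$ the sample is $(1,\dots,1)$, and in that case
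\[
 n\kl(P,\wh P_n)\geq D(n\rho,nq_j)\geq n\rho\Big(\log\frac{\rho}{q_j}-1\Big)\geq(1-\eps-o(1))L\log(dL).
\]
Letting $\eps\to0$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:luck}}\label{sec:proofluck}

\paragraph{No estimator is luckier.}
Fix $\theta<0$ and $\eta>0$, and let $\lambda=-\log(1-\theta)/\theta$. Take $s-1$ disjoint blocks of $q=\lfloor(d-1)/(s-1)\rfloor$ classes in $\{2,\dots,d\}$; note that $\log q\sim\Lambda$. Independently in each block, give mass $\lambda/n$ to one uniformly chosen class. Give the remaining mass to class~$1$.

Let $Z$ be the number of blocks with no observation. For such a block $b$, let $Y_b/n$ be the mass it receives from $\wh P_n$, and let $w_b$ be the fraction of this mass placed on the chosen class. (If $Y_b=0$ the error is infinite, and we set $w_b=1/q$.) The block contributes $D(\lambda,Y_b)+\lambda\log(1/w_b)\geq\lambda\log(1/w_b)$ to $n\kl$.

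Given the sample, the chosen classes in these blocks are independent and uniform, so $\prod_b(qw_b)$ has mean one. By Markov's inequality, $n\kl\geq\lambda(Z-\eta s)\log q$ outside an event of probability $q^{-\eta s}$. Put $a'=a+2\lambda\eta$. The average success probability is eventually at most $q^{-\eta s}+\P(\lambda Z\leq a's)$. By Lemmas~\ref{lem:known}(iii) and~\ref{lem:phi}(i),
\[
 \P(\lambda Z\leq a's)\leq e^{-\theta a's}\big\{1+(1-\lambda/n)^n(e^{\theta\lambda}-1)\big\}^{s-1}
 =e^{-s\{\theta a'-\psi(\theta)\}+o(s)} .
\]
The term $q^{-\eta s}$ is negligible because $q\to\infty$. We let $\eta\to0$ and optimize over $\theta$.

\paragraph{The add-$(s/d)$ estimator attains the exponent.}
Fix $\eta\in(0,1/2)$ and $0<a'<(1-\eta)a$. All the estimates below are uniform over $P\in\psd$. Let $\wt N_j$ be the counts among the first $N$ observations, where $N$ is now Poisson with mean $(1-\eta)n$. With $\nu_j=(1-\eta)\lambda_j$, set
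\[
 \wt S=\sum_j\nu_j\ind(\wt N_j=0),\qquad\wt R=\sum_j\lambda_j\log_+(\lambda_j)\ind(\wt N_j\leq\lambda_j/4).
\]
Let $\Q$ be the law of the counts tilted by $e^{\theta\wt S}$. We take $\theta=0$ if $\E\wt S\leq a's$. Otherwise we choose $\theta<0$ such that $\E_\Q\wt S=a's$, which is possible since this mean tends to $0$ as $\theta\to-\infty$. By Lemma~\ref{lem:phi}(i), the relative entropy of $\Q$ with respect to the original law is
\[
 \theta a's-\sum_j\varphi(\nu_j,\theta\nu_j)\leq sI(a').
\]
Under $\Q$ the counts are independent and stochastically larger than before. So $\mathrm{Var}_\Q(\wt S)\leq\sum_j\nu_j^2e^{-\nu_j}\leq s$, and $\E_\Q\wt R=O(s)$ by the Poisson Chernoff bound. The event
\[
 E=\{\wt S\leq a's+s^{2/3},\ \wt R\leq s\sqrt\Lambda\}
\]
thus has $\Q(E)\to1$, and Lemma~\ref{lem:known}(iv) gives $\P(E)\geq e^{-sI(a')-o(s)}$.

The event $\{N>n\}$ has negligible probability in comparison, since $n/s\to\infty$. So does $\{H\geq4s+7(I(a')+1)s\}$, by Lemma~\ref{lem:known}(i). On $E$ and outside these two events, we apply Lemma~\ref{lem:decomp} with $\tau=s/d$ and $\alpha=1/4$; its proof only requires $\alpha\leq1/4$. Eventually,
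\[
 n\kl(P,\wh P_n)\leq G+O(s)\leq\frac{\Lambda\wt S}{1-\eta}+\wt R+O(s)\leq as\Lambda .
\]
We let $\eta\to0$ and $a'\to a$, and use the continuity of $I$. \qed

\section{Proof of Theorem~\ref{thm:size}}

\paragraph{Upper bounds.}
Lemmas~\ref{lem:known}(iii) and~\ref{lem:phi}(ii) give $\log\E e^{\gamma nM_n}\leq\sum_j\varphi(\lambda_j,\gamma\lambda_j)\leq\gamma\mu_\gamma$. Markov's inequality proves the first bound. For the second, take $s=s_n$ and $t=\gamma/\log d$. Then $t\Lambda\leq\gamma$, so $K(t)\leq t\Lambda\mu_\gamma$ by Lemma~\ref{lem:phi}(ii), and Theorem~\ref{thm:upper} applies.

\paragraph{The example.}
Fix $\gamma<\gamma'<1/b$. Let $P$ give mass $\lambda/n$ to each of $k=\lfloor e^{(1-\gamma)\lambda}/\lambda\rfloor$ classes, and the rest to class~$1$. Set $L=\gamma'\lambda$. We choose $\lambda$, then $n$, then $d$.

As $n\to\infty$, the probability that one of the $k$ classes is missing tends to $1-(1-e^{-\lambda})^k$. For large $\lambda$ this limit is equivalent to $e^{-\gamma\lambda}/\lambda$. Fix $\lambda$ so large that the limit exceeds $3C\delta$, that $L>2$, and that $\lambda>2C+bL$. Then fix $n>6L$ so large that the probability exceeds $2C\delta$ and that $\mu_\gamma\leq2$. When one of the $k$ classes is missing, $nM_n\geq\lambda>C\mu_\gamma+bL$. This proves the first claim.

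Now apply Lemma~\ref{lem:hide} with $S=\{2,\dots,d\}$, $m=k\lambda$ and $\zeta=1/2$, for $d\geq2k+2$. For some relabeling $P'$, with probability greater than $C\delta$,
\[
 n\kl(P',\wh P_n)\geq\lambda\log\frac d{4k}-k\lambda .
\]
For $d$ large enough, this exceeds $C(k+1+L)+(2C+bL)\log d$. Since $s_n\leq k+1$, the second claim follows. \qed

\section{Technical lemmata}

The first lemma collects the known results that we use.

\begin{lemma}\label{lem:known}
For all $P$ and $x>0$, the following hold.
\begin{enumerate}
\item[(i)] \textup{\cite[Lemma~4]{M}} $\P\big(\sum_j(\sqrt{N_j}-\sqrt{\lambda_j})^2\geq4s_n+7x\big)\leq2e^{-x}$.
\item[(ii)] \textup{(\cite[Proposition~3.4]{BBO}, in the form given in \cite[Section~6.6]{M})} $\P(D_n\geq2s_n+2x)\leq e^{-x}$ and $\P(D_n\leq0.3s_n)\leq e^{-s_n/21}$.
\item[(iii)] \textup{(Negative association \cite{JP})} If the functions $f_j$ are all non-increasing, or all non-decreasing, then $\E e^{\sum_jf_j(N_j)}\leq\prod_j\E e^{f_j(N_j)}$.
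\item[(iv)] \textup{(Data processing)} For probability measures $\Q,\P$ and an event $E$, one has $\Q(E)\log(1/\P(E))\leq\kl(\Q,\P)+h_2(\Q(E))$, where $h_2$ is the binary entropy.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:phi}
The functions in~\eqref{eq:psi} have the following properties.
\begin{enumerate}
\item[(i)] $\psi(\theta)$ is the maximum of $\varphi(\lambda,\theta\lambda)$ over $\lambda\geq0$ if $0<\theta<1$, and its minimum if $\theta<0$. It is attained at $\lambda=-\log(1-\theta)/\theta$.
\item[(ii)] For $0\leq\theta\leq1$, one has $\varphi(\lambda,\theta\lambda)\leq\theta\min\{1,\lambda e^{-(1-\theta)\lambda}\}$.
\item[(iii)] For $\lambda'\leq\lambda$ and $x\geq0$, one has $\varphi(\lambda',x)\leq e^{\lambda-\lambda'}\varphi(\lambda,x)$.
\item[(iv)] $\psi(\theta)\geq\theta/e$. The function $I$ is finite and continuous on $(0,\infty)$, and positive exactly on $(0,1/e)$.
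\end{enumerate}
\end{lemma}

\begin{proof}
The function $\lambda\mapsto e^{-(1-\theta)\lambda}-e^{-\lambda}$ has the sign of $\theta$, vanishes at $0$ and at infinity, and is stationary only where $(1-\theta)e^{\theta\lambda}=1$. Its value there is $\theta(1-\theta)^{1/\theta-1}$, which proves~(i). For~(ii), use $\psi(\theta)\leq\log(1+\theta)\leq\theta$ and $e^y-1\leq ye^y$; the endpoints follow by continuity. Point~(iii) is the inequality $\log(1+cy)\leq c\log(1+y)$ for $c\geq1$ and $y\geq0$.

By Jensen's inequality, $\varphi(\lambda,\theta\lambda)\geq\theta\lambda e^{-\lambda}$. Together with~(i), this gives $\psi(\theta)\geq\theta/e$ for both signs of $\theta$. Hence $I(a)=0$ for $a\geq1/e$, while $\psi(\theta)\sim\theta/e$ at $0$ gives $I(a)>0$ for $a<1/e$. Finally, $\psi(\theta)\geq-\log(1-\theta)$ for $\theta<0$. So the convex function $I$ is finite, and hence continuous.
\end{proof}

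\begin{lemma}\label{lem:trunc}
Let $\eps\in(0,1/2)$, and let $A\geq1$ be such that $\lambda e^{-\eps\lambda}\leq\eps$ for all $\lambda>A$. Suppose that $S$ contains all classes with $\lambda_j\leq A$, except at most one. Define $K_S$ and $V_S$ as in Definition~\ref{def:V}, summing only over $j\in S$. Then
\[
 V(P)-2\eps B-\Lambda\leq V_S\leq V(P).
\]
\end{lemma}

\begin{proof}
The second inequality is clear. For the first, let $t$ attain $V_S$ and let $u=(1-\eps)t$, so that $u\Lambda\leq1-\eps$. At most $s$ classes have $\lambda_j>A$, and by Lemma~\ref{lem:phi}(ii) each contributes at most $\eps u\Lambda$ to $K(u)$. The exceptional class contributes at most $u\Lambda$. Hence $V(P)\leq V_S/(1-\eps)+\eps s\Lambda+\Lambda$. We multiply by $1-\eps$ and use $V(P)\leq B$.
\end{proof}

\end{document}
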